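\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Leb}{Leb}

\title{The Bias of Empirical Tail Value-at-Risk: Necessary and Sufficient Conditions, Serial Dependence, and Higher-Order Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent losses with a density $f$ that is positive and continuous near the $p$-quantile $\xi_p$, the empirical Tail Value-at-Risk (TVaR) is known to have bias $-p/(2nf(\xi_p))+o(1/n)$. We determine the range of validity of this law. For strongly mixing stationary losses, the factor $p$ is replaced by $\sigma^2/(1-p)$, where $\sigma^2$ is the long-run variance of the exceedance indicators. When $\sigma>0$, the law holds if and only if the quantile function has a symmetric derivative at $p$, which takes the place of $1/f(\xi_p)$. A similar equivalence holds at every rate $n^{-(1+\gamma)/2}$, $\gamma\ge0$. We impose two conditions on the mixing rate, and prove that neither can be weakened, for any given marginal distribution with a nonzero leading coefficient. Two-sided bounds give the worst-case bias when they fail. For independent losses we also expand the bias to every order. The second term oscillates with the fractional part of $np$, and as a result the jackknife does not remove the bias of order $1/n$.

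\medskip\noindent
{\bf Keywords}: Expected shortfall, finite-sample bias, strong mixing, heavy tails, Tauberian theorem
\end{abstract}

\section{Introduction}\label{sec:intro}

Capital requirements in banking and insurance are often expressed through Tail Value-at-Risk (TVaR), also called expected shortfall. Let $X$ be a loss with distribution function $F$ and quantile function $Q(u)=\inf\{x:F(x)\ge u\}$. Fix $p\in(0,1)$, and write $q=1-p$ and $\xi_p=Q(p)$. If $\widehat F_n$ is the empirical distribution function of observations $X_1,\dots,X_n$ with common law $F$, then TVaR, its empirical estimator, and the bias of that estimator are
\[
T_p=\frac1q\int_p^1Q(u)\rd u,\qquad
\widehat T_{n,p}=\frac1q\int_p^1\widehat F_n^{-1}(u)\rd u,\qquad
B_n=\E\widehat T_{n,p}-T_p .
\]
The bias is never positive \citep[see][]{gwz}, so it measures a systematic shortage of capital.

For independent and identically distributed (iid) observations, \citet[Theorem~3.1]{gsw} proved that
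\begin{equation}\label{eq:known}
B_n=-\frac{p}{2nf(\xi_p)}+o(n^{-1}),
\end{equation}
under weak moment conditions and assuming a density $f$ that is continuous near $\xi_p$ and positive there. Their Theorem~3.2 bounds the bias by a multiple of $n^{-(1+\gamma)/2}$ when $Q$ is H\"older continuous of order $\gamma\le1$ at $p$. A closed form for the first-order term had been obtained earlier by \citet{krs}, and the same constant arises from second-order expansions in stochastic programming \citep[Chapter~6]{sdr}. \citet{rs} found best possible bounds over several classes of distributions. They also showed that the bias is either of order $n^{-1/2}$ or exponentially small when $\xi_p$ is an isolated point of the support.

These results give sufficient conditions, stop at the first term, and concern independent data. In practice TVaR is often computed from a time series. Under geometric mixing, the variance of the estimator was studied by \citet{chen} and its deviations by \citet{mmar}. On the bias itself, \citet{acjp} recently showed with simulations and market data that overlapping scenarios and serial dependence push the estimate further down, and that heavy tails amplify the effect.

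This paper strengthens \eqref{eq:known} in four ways. Theorem~\ref{thm:main} extends it to strongly mixing sequences and to all rates $n^{-(1+\gamma)/2}$, and replaces the density assumption by a condition that is both necessary and sufficient. Theorem~\ref{thm:sharp} shows that our conditions on the mixing rate are also necessary. Theorem~\ref{thm:higher} continues \eqref{eq:known} to every order for iid data. Theorem~\ref{thm:bounds} bounds the worst-case bias from both sides under an arbitrary mixing rate. We are not aware of earlier results of these four kinds for the bias of empirical TVaR.

Several tools are borrowed. We start from the remainder identity of \citet{gwz}. Our deviation inequality is a version for indicators of the Fuk--Nagaev inequality of \citet[Chapter~6]{rio}, proved by his coupling method. The converse half of Theorem~\ref{thm:main} follows the proof of Karamata's Tauberian theorem in \citet[Section~XIII.5]{feller}. Optimal conditions that combine a mixing rate with a quantile function are familiar from the central limit theorem \citep{dmr,bradley}. The condition that governs the bias is a different one and allows infinite variance.

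Section~\ref{sec:comment} describes how dependence enters the problem. The results are stated in Section~\ref{sec:main} and applied to specific models in Section~\ref{sec:ill}. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} contains the proofs.

\section{A commentary on serial dependence}\label{sec:comment}

From now on $(X_i)_{i\in\mathbb Z}$ is strictly stationary with nondegenerate marginal $F$. Its strong mixing coefficients are
\[
\alpha_k=\sup\big\{|\Pp(A\cap B)-\Pp(A)\Pp(B)|:\ A\in\sigma(X_i,\,i\le0),\ B\in\sigma(X_i,\,i\ge k)\big\},\qquad k\ge1 .
\]
Dependence affects the bias in two ways. First, it changes the ordinary fluctuations of $\widehat F_n$ near $\xi_p$. Their size, and the length of the interval on which they matter, are described by
\[
\sigma^2=\sum_{k\in\mathbb Z}\Cov\big(\one_{\{F(X_0)\le p\}},\one_{\{F(X_k)\le p\}}\big),
\qquad D(h)=Q(p+h)-Q(p-h).
\]
For continuous $F$ the indicators are almost surely those of $\{X_k\le\xi_p\}$. If $F(\xi_p-)<p<F(\xi_p)$, then $D$ vanishes near zero and the value of $\sigma$ plays no role; in that case we set $\sigma^2=pq$. With this convention, $\sigma^2=pq$ for all iid sequences.

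Second, a single extreme loss may persist through most of the sample. Such an episode can have probability comparable to $\alpha_n$, and its cost depends on the tails of $F$. With $G$ the distribution function of $|X-\xi_p|$, the relevant quantity is
\[
H(a)=\int_{1-a}^1G^{-1}(u)\rd u=\int_0^\infty\min\{a,\Pp(|X-\xi_p|>t)\}\rd t,\qquad 0\le a\le1 .
\]
The function $H$ is nondecreasing, $H(0)=0$, and $H(sa)\ge sH(a)$ for $0<s\le1$. If $\E|X|<\infty$, then $H(a)\to0$ as $a\downarrow0$. Otherwise $H(a)=\infty$ for all $a>0$.

\section{Main results}\label{sec:main}

Throughout the paper we assume the two moment conditions of \citet{gsw}, which can be written as
\[
\text{(C$_1$)}\quad \E X_+<\infty,\qquad\qquad
\text{(C$_2$)}\quad \E X_-^{\varepsilon}<\infty\ \text{ for some }\varepsilon\in(0,1].
\]
Given $\gamma\ge0$, put
\[
\beta=\frac{1+\gamma}2,\qquad g_\gamma=\frac{\E|Z|^{1+\gamma}}{1+\gamma},
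\]
where $Z$ is standard normal. The regular case is $\gamma=1$, in which $\beta=1$ and $g_1=1/2$. Our conditions on the dependence are
\[
\text{(C$_3$)}\quad \sum_{k\ge1}\alpha_k<\infty,\qquad\qquad
\text{(C$_4$)}\quad n^{\beta}H(\alpha_n)\to0 .
\]
Both hold automatically for independent and for finitely dependent sequences.

We work with distribution functions instead of order statistics. The following lemma is a rewriting of Theorem~3.1 of \citet{gwz}.

\begin{lemma}\label{lem:rep}
Let $\varphi_n(x)=\E(\widehat F_n(x)-p)_+$ for $x<\xi_p$, and $\varphi_n(x)=\E(p-\widehat F_n(x))_+$ for $x\ge\xi_p$. Then
\[
-qB_n=\int_{\mathbb R}\varphi_n(x)\rd x\in[0,\infty].
\]
\end{lemma}

Our first theorem identifies the distributions for which the bias has a leading term.

\begin{theorem}\label{thm:main}
Let $\gamma\ge0$ and $c\in[0,\infty)$, and suppose that {\rm(C$_1$)--(C$_4$)} hold. If $\sigma>0$, then
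\begin{equation}\label{eq:law}
B_n=-\frac{c\,g_\gamma\,\sigma^{1+\gamma}}{q\,n^{\beta}}+o(n^{-\beta})
\end{equation}
holds if and only if
\begin{equation}\label{eq:sym}
\lim_{h\downarrow0}\frac{Q(p+h)-Q(p-h)}{2h^\gamma}=c .
\end{equation}
If $\sigma=0$, then \eqref{eq:sym} still implies \eqref{eq:law}. In particular, if the conditions hold with $\gamma=1$ and $F$ has a positive derivative $f(\xi_p)$ at $\xi_p$, then
\begin{equation}\label{eq:regular}
B_n=-\frac{\sigma^2}{2nqf(\xi_p)}+o(n^{-1}).
\end{equation}
\end{theorem}

\begin{remark}
For iid data, \eqref{eq:regular} reduces to \eqref{eq:known}. In that case (C$_2$) is necessary too. Indeed, $\varphi_n(x)\ge qF(x)^n$ for $x<\xi_p$, so a finite $B_n$ forces $F(x)=O(|x|^{-1/n})$ as $x\to-\infty$. Thus, for iid losses with finite TVaR, \emph{$nB_n$ has a finite limit if and only if {\rm(C$_2$)} holds and $Q$ has a finite symmetric derivative at $p$.}
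\end{remark}

\begin{remark}\label{rem:holder}
Suppose that, in place of \eqref{eq:sym}, we only know that $|Q(u)-\xi_p|\le c_\gamma|u-p|^\gamma$ near $p$. Relation \eqref{eq:bJ} in the proof and Fatou's lemma then give
\[
\limsup_{n\to\infty}n^\beta|B_n|\le c_\gamma g_\gamma\sigma^{1+\gamma}/q .
\]
For iid data and $0<\gamma\le1$, this improves the bound in Theorem~3.2 of \citet{gsw} by the factor $g_\gamma\le1/(1+\gamma)$. By \eqref{eq:law}, the new constant is attained.
\end{remark}

We next show that (C$_3$) and (C$_4$) cannot be relaxed. Call $a=(a_k)_{k\ge1}$ a \emph{rate} if $1/4\ge a_1\ge a_2\ge\cdots$ and $a_k\to0$. Let $\mathcal P(F,a)$ be the class of strictly stationary sequences with marginal $F$ and $\alpha_k\le a_k$ for all $k$. No regularity of the rate or of the tails of $F$ is required.

\begin{theorem}\label{thm:sharp}
Let $F$ satisfy {\rm(C$_1$)}, {\rm(C$_2$)} and \eqref{eq:sym} with $\gamma\ge0$ and $0<c<\infty$. For any rate $a$, the following statements are equivalent:
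\begin{enumerate}
\item[\rm(i)] $n^\beta B_n$ has a finite limit for every sequence in $\mathcal P(F,a)$;
\item[\rm(ii)] $\sum_ka_k<\infty$ and $n^\beta H(a_n)\to0$.
\end{enumerate}
\end{theorem}

For independent data the expansion can be continued. Write $np=k_n+\theta_n$ with $k_n$ an integer and $0\le\theta_n<1$. With $(x)_i=x(x+1)\cdots(x+i-1)$ and $(x)_0=1$, define the distribution-free numbers
\begin{equation}\label{eq:mu}
\mu_{j,n}=\sum_{i=0}^j\binom ji(-p)^{j-i}\,\frac{(1-\theta_n)(k_n)_i+\theta_n(k_n+1)_i}{(n)_i}.
\end{equation}

\begin{theorem}\label{thm:higher}
Let the observations be iid and satisfy {\rm(C$_1$)} and {\rm(C$_2$)}. Suppose that, for an integer $m\ge1$,
\[
Q(p+h)=\xi_p+\sum_{j=1}^{2m-1}\frac{Q_j}{j!}h^j+o(|h|^{2m-1}),\qquad h\to0 .
\]
Then there are polynomials $P_1,\dots,P_m$, depending only on $p$ and the $Q_j$, such that
\begin{equation}\label{eq:all}
B_n=-\frac1q\sum_{j=1}^{2m-1}\frac{Q_j\,\mu_{j+1,n}}{(j+1)!}+o(n^{-m})
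=\sum_{i=1}^m\frac{P_i(\theta_n)}{n^i}+o(n^{-m}).
\end{equation}
For $m=2$, with $\omega_n=\theta_n(1-\theta_n)$, this reads
\begin{equation}\label{eq:second}
B_n=-\frac{pQ_1}{2n}-\frac1{n^2}\left[\frac{\omega_n-pq}{2q}\,Q_1+\frac{p(q-p)}3\,Q_2+\frac{p^2q}8\,Q_3\right]+o(n^{-2}).
\end{equation}
\end{theorem}

\begin{remark}
The delete-one jackknife version of $\widehat T_{n,p}$ has bias $nB_n-(n-1)B_{n-1}$. By \eqref{eq:second}, this equals
\[
\frac{(\omega_{n-1}-\omega_n)Q_1}{2qn}+o(n^{-1}).
\]
When $np$ is an integer, $\omega_n=0$ and $\omega_{n-1}=pq$. Along such sample sizes the jackknife turns the leading term $-pQ_1/(2n)$ into $+pQ_1/(2n)$: it reverses the sign of the bias and leaves its size unchanged.
\end{remark}

Our last result gives the size of the bias in the regular case, whether or not (C$_3$) and (C$_4$) hold.

\begin{theorem}\label{thm:bounds}
Suppose that {\rm(C$_1$)} and {\rm(C$_2$)} hold, and that $D(h)/h$ stays bounded away from $0$ and $\infty$ as $h\downarrow0$. There are positive constants $C,\kappa,n_0$, depending only on $F$ and $p$, such that for every rate $a$ and every $n\ge n_0$,
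\[
\frac1C\left\{\frac{1+\sum_{k\le n}a_k}{n}+H(a_{2n})\right\}
\le\sup_{\mathcal P(F,a)}|B_n|
\le C\left\{\frac{1+\sum_{k\le n}a_k}{n}+H(a_{\lceil\kappa n\rceil})\right\}.
\]
\end{theorem}

\section{Analytical illustrations}\label{sec:ill}

\subsection{Pareto losses}
Let $F(x)=1-x^{-\nu}$ for $x>1$, where $\nu>1$. Then $H(a)\asymp a^{1-1/\nu}$. For the rate $a_k=k^{-\rho}/4$, Theorem~\ref{thm:bounds} yields
\[
\sup_{\mathcal P(F,a)}|B_n|\asymp n^{-\min\{1,\ \rho(1-1/\nu)\}} .
\]
By Theorems~\ref{thm:main} and \ref{thm:sharp}, expansion \eqref{eq:regular} holds throughout the class exactly when $\rho>\nu/(\nu-1)$. At the critical exponent $nB_n$ is bounded but need not converge. For the tail index $\nu=1.4$ that \citet{gsw} quote for the Danish fire losses, the critical exponent is $3.5$. With $\rho=2$, the exceedance indicators obey the central limit theorem, and yet the bias can be of order $n^{-4/7}$.

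For iid Pareto losses, put $\zeta=1/\nu$ and let $\ell_n$ be the leading term in \eqref{eq:known}. Then \eqref{eq:second} becomes
\[
\frac{B_n}{\ell_n}=1+\frac1{nq}\left[\frac{\omega_n}p-q+\frac{2(q-p)(1+\zeta)}3+\frac{p(1+\zeta)(2+\zeta)}4\right]+o(n^{-1}).
\]
The bracket is small for the usual parameters. For example, it is about $-0.14$ when $p=0.95$, $\nu=5$ and $np$ is an integer. This is consistent with the close agreement between $B_n$ and $\ell_n$ that \citet{gsw} observed numerically.

\subsection{Overlapping scenarios and geometric mixing}
Let $X_i$ be the sum of $l$ consecutive iid daily losses, the window advancing one day at a time. Then $\alpha_k=0$ for $k\ge l$, so (C$_1$) and (C$_2$) are the only moment conditions needed. If $F$ has a positive derivative at $\xi_p$, the leading term in \eqref{eq:known} is multiplied by
\[
1+\frac2{pq}\sum_{k=1}^{l-1}\big\{\Pp(X_0>\xi_p,\,X_k>\xi_p)-q^2\big\}.
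\]
Each summand is nonnegative, because increasing functions of independent variables are positively correlated. This formula quantifies, for large $n$, the downward shift reported by \citet{acjp}.

If $\alpha_k$ decays geometrically, then $\E|X|\log(1+|X|)<\infty$ suffices for (C$_4$) with $\gamma=1$. Indeed, $H(a)\le a^{1/2}+\E\big[|X-\xi_p|\one_{\{|X-\xi_p|>a^{-1/2}\}}\big]=o(1/\log(1/a))$.

\section{Conclusions}\label{sec:concl}

The leading term of the bias of empirical TVaR is determined by the symmetric increments of the quantile function at $p$ and by the long-run variance of the exceedances. The tails of the distribution do not appear in this term, but they decide how much dependence it tolerates, and Theorem~\ref{thm:sharp} gives the exact boundary. All our results are for a fixed level $p$, and the higher-order terms are obtained only under independence. Levels that approach one with $n$, and second-order terms for time series, are not treated here.

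\appendix
\section{Technical proofs}\label{app}

We use the following notation:
\[
b_n=-qB_n,\qquad h_0=\frac{p\wedge q}2,\qquad d(x)=|F(x)-p|,\qquad
\delta_n^2=\frac1n\Big(1+2\sum_{k\le n}\alpha_k\Big).
\]
Note that $n^{-1/2}\le\delta_n\le2$. For real $t>0$ let $\alpha(t)=\alpha_{\lceil t\rceil}$. Put $\Delta_n(x)=\widehat F_n(x)-F(x)$ for $x<\xi_p$, and $\Delta_n(x)=F(x)-\widehat F_n(x)$ for $x\ge\xi_p$. Then $\Var\Delta_n(x)\le\delta_n^2$ and
\begin{equation}\label{eq:phi}
\varphi_n(x)=\E\big(\Delta_n(x)-d(x)\big)_+=\int_{d(x)}^1\Pp(\Delta_n(x)>t)\rd t .
\end{equation}
Since $F(x)\ge u$ is equivalent to $x\ge Q(u)$, we have
\begin{equation}\label{eq:leb}
\Leb\{d<h\}\le D(h)\le\Leb\{d\le h\},\qquad 0\le h\le h_0,
\end{equation}
with equalities for all but countably many $h$. Several steps use the growth condition
\begin{equation}\label{eq:growth}
D(h)\le Kh^\gamma,\qquad 0<h\le h_0,
\end{equation}
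which follows from \eqref{eq:sym} for a suitable $K$. The letter $C$ denotes constants that may change from line to line.

\begin{proof}[\bf Proof of Lemma~\ref{lem:rep}]
For any distribution function $\widetilde F$ satisfying (C$_1$), Fubini's theorem gives
\[
\int_p^1\big(\widetilde F^{-1}(u)-\xi_p\big)\rd u
=\int_{\xi_p}^\infty\min\{q,1-\widetilde F(x)\}\rd x-\int_{-\infty}^{\xi_p}(\widetilde F(x)-p)_+\rd x .
\]
Here $\min\{q,1-\widetilde F\}=1-\widetilde F-(p-\widetilde F)_+$. Applying this to $\widehat F_n$ and to $F$, and subtracting, we obtain
\[
q(\widehat T_{n,p}-T_p)=\int_{\xi_p}^\infty(F-\widehat F_n)\rd x
-\int_{-\infty}^{\xi_p}(\widehat F_n-p)_+\rd x-\int_{\xi_p}^\infty(p-\widehat F_n)_+\rd x .
\]
The first integral has mean zero by (C$_1$), and Tonelli's theorem applies to the other two.
\end{proof}

Three auxiliary lemmas lead to Theorem~\ref{thm:main}. The first is the deviation inequality mentioned in Section~\ref{sec:intro}.

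\begin{lemma}\label{lem:dev}
Let $r\ge1$ be an integer and $v_n(x)=\min\{\delta_n^2,\,F(x)(1-F(x))\}$. For $3r/n\le t\le1$,
\[
\Pp(|\Delta_n(x)|>t)\le4\Big(\frac{36er\,v_n(x)}{t^2}\Big)^r+\frac6t\,\alpha\Big(\frac{nt}{3r}\Big).
\]
\end{lemma}

\begin{proof}
Let $l=\lfloor nt/(3r)\rfloor\ge1$, so that $l\ge nt/(6r)$ and $\alpha_{l+1}\le\alpha(nt/(3r))$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $l$, the last one possibly shorter. Let $l_j$ be the length of block $j$, and $Z_j$ the number of indices $i$ in it with $X_i\le x$. Put $\mathcal G_j=\sigma(X_i:i\le(j-2)l)$ and $\Gamma_j(z)=\Pp(Z_j\le z\mid\mathcal G_j)$. Take iid uniform variables $\eta_j$, independent of the sequence, and define
\[
U_j=(1-\eta_j)\Gamma_j(Z_j-1)+\eta_j\Gamma_j(Z_j).
\]
Then $U_j$ is uniform and independent of $\mathcal G_j\vee\sigma(\eta_i:i<j)$. Let $Z_j^*$ be the unconditional quantile function of $Z_j$ evaluated at $U_j$, so that $Z_j^*$ has the law of $Z_j$. For $i\le j-2$, the variable $Z_i^*$ is measurable with respect to $\mathcal G_j\vee\sigma(\eta_i)$. Hence the $Z_j^*$ with odd $j$ are independent, and so are those with even $j$.

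Almost surely, $\{Z_j\le z\}=\{U_j\le\Gamma_j(z)\}$ and $\{Z_j^*\le z\}=\{U_j\le\Pp(Z_j\le z)\}$. Therefore
\[
\E|Z_j-Z_j^*|=\sum_{z=0}^{l_j-1}\E|\Gamma_j(z)-\Pp(Z_j\le z)|\le2l_j\alpha_{l+1},
\]
because each summand is twice the covariance of the indicators of $\{\Gamma_j(z)>\Pp(Z_j\le z)\}$ and $\{Z_j\le z\}$. By Markov's inequality, $\sum_j|Z_j-Z_j^*|$ exceeds $nt/3$ with probability at most $6\alpha_{l+1}/t$.

The inequality of \citet{bennett} implies that a sum of independent centered variables, each bounded by $l$ and with total variance at most $v$, exceeds $y$ with probability at most $(ev/(ly))^{y/l}$. Since $\Var Z_j\le\min\{l_jn\delta_n^2,\ l_j^2F(x)(1-F(x))\}$, we may take $v=n^2v_n(x)$. Apply this with $y=rl\le nt/3$ to the centered odd and even sums and to their negatives. Each of the four probabilities is at most $(36er\,v_n(x)/t^2)^r$, and the lemma follows.
\end{proof}

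The next lemma bounds the contribution of those $x$ for which $F(x)$ is not close to $p$.

\begin{lemma}\label{lem:outer}
Assume \eqref{eq:growth}. There are $C$, $n_0$ and $\kappa\in(0,1)$, depending only on $F$, $p$ and $\gamma$, such that for $n\ge n_0$ and $\delta_n\wedge h_0\le h\le h_0$,
\begin{equation}\label{eq:outer}
\int_{\{d\ge h\}}\varphi_n\rd x\le C\left\{\frac{\delta_n^{2+\gamma}}h+\int_h^1\alpha(\kappa nt)\,t^{\gamma-1}\rd t+H(\alpha(\kappa n))\right\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix an integer $r\ge1+\gamma/2+2/\varepsilon$ and put $\kappa=h_0/(3r)$. Choose $n_0$ so that $n^{-1/2}\wedge h_0\ge3r/n$ for $n\ge n_0$. Then Lemma~\ref{lem:dev} applies to all $t\in[h,1]$.

The set $\{h\le d<h_0\}$ is empty unless $h<h_0$, and in that case $h\ge\delta_n$. By \eqref{eq:phi}--\eqref{eq:growth} and Lemma~\ref{lem:dev},
\begin{align*}
\int_{\{h\le d<h_0\}}\varphi_n\rd x
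&\le\int_h^1Kt^\gamma\sup_x\Pp(|\Delta_n(x)|>t)\rd t\\
&\le C\delta_n^{2r}h^{1+\gamma-2r}+C\int_h^1\alpha(\kappa nt)\,t^{\gamma-1}\rd t .
\end{align*}
As $2r\ge2+\gamma$ and $h\ge\delta_n$, the first term is at most $C\delta_n^{2+\gamma}/h$.

Now let $d(x)\ge h_0$. Put $u(x)=F(x)$ for $x<\xi_p$ and $u(x)=1-F(x)$ otherwise. The definition of $\varphi_n$ gives $\varphi_n(x)\le u(x)$, and \eqref{eq:phi} gives $\varphi_n(x)\le\Pp(|\Delta_n(x)|>h_0)$. Since $v_n(x)\le\min\{1,\delta_n^2,u(x)\}$, Lemma~\ref{lem:dev} yields
\[
\varphi_n(x)\le Cv_n(x)^r+C\min\{u(x),\alpha(\kappa n)\}
\le C\delta_n^{2+\gamma}u(x)^{2/\varepsilon}+C\min\{u(x),\alpha(\kappa n)\}.
\]
By (C$_1$) and (C$_2$), $u(x)\le\min\{1,C|x-\xi_p|^{-\varepsilon}\}$, so $u^{2/\varepsilon}$ is integrable. Finally, $\int\min\{u(x),a\}\rd x\le2H(a)$.
\end{proof}

For the remaining $x$ we use a normal approximation. For $t\ge0$ and real $y>0$, define
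\[
\psi(t)=\E(\sigma Z-t)_+,\qquad D_y(t)=y^{\gamma/2}D\big(h_0\wedge ty^{-1/2}\big),\qquad
J_y=\int_0^\infty\Pp(\sigma Z>t)D_y(t)\rd t .
\]
Under \eqref{eq:growth} we have $D_y(t)\le Kt^\gamma$. Under \eqref{eq:sym}, dominated convergence therefore gives
\begin{equation}\label{eq:Jlim}
\lim_{y\to\infty}J_y=\int_0^\infty\Pp(\sigma Z>t)\,2ct^\gamma\rd t=c\,g_\gamma\sigma^{1+\gamma}=:b_* .
\end{equation}

\begin{lemma}\label{lem:inner}
Assume {\rm(C$_3$)}. For every $M>0$, with the convention $\sup\emptyset=0$,
\begin{equation}\label{eq:local}
\sup_{x:\ d(x)\le M/\sqrt n}\big|\sqrt n\,\varphi_n(x)-\psi(\sqrt n\,d(x))\big|\to0 .
\end{equation}
If \eqref{eq:growth} also holds, then
\begin{equation}\label{eq:inner}
\lim_{M\to\infty}\limsup_{n\to\infty}\Big|n^\beta\int_{\{d<M/\sqrt n\}}\varphi_n\rd x-J_n\Big|=0 .
\end{equation}
\end{lemma}

\begin{proof}
If $F(\xi_p-)<p<F(\xi_p)$, the supremum in \eqref{eq:local} is eventually over the empty set. Otherwise $I_i=\one_{\{F(X_i)\le p\}}$ has mean $p$. Let $\Sigma_n=n^{-1/2}\sum_{i=1}^n(I_i-p)$. By (C$_3$), $\E\Sigma_n^2\to\sigma^2$. A bounded stationary sequence with summable strong mixing coefficients and positive long-run variance satisfies the central limit theorem \citep[Theorem~18.5.4]{il}. Hence $\Sigma_n$ converges in law to $\sigma Z$, the case $\sigma=0$ being immediate. By uniform integrability, $\E(\pm\Sigma_n-t)_+\to\psi(t)$. All these functions of $t$ are $1$-Lipschitz, so the convergence is uniform on $[0,M]$.

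The set $\{F\le p\}$ is a left half-line. Thus $\one_{\{X_i\le x\}}-I_i$ is, up to a sign depending only on $x$, the indicator of an event of probability $d(x)$. It follows that
\[
\E\Big(\sqrt n\big(\widehat F_n(x)-F(x)\big)-\Sigma_n\Big)^2\le d(x)+2\sum_{k\ge1}\min\{\alpha_k,d(x)\}.
\]
By (C$_3$), the right side tends to zero uniformly over $d(x)\le M/\sqrt n$. Together with \eqref{eq:phi}, this proves \eqref{eq:local}.

Under \eqref{eq:growth}, the set $\{d<M/\sqrt n\}$ has measure $O(n^{-\gamma/2})$. So \eqref{eq:local} and Fubini's theorem give
\[
n^\beta\int_{\{d<M/\sqrt n\}}\varphi_n\rd x
=\int_0^\infty\Pp(\sigma Z>t)\,n^{\gamma/2}\Leb\Big\{d<\frac{t\wedge M}{\sqrt n}\Big\}\rd t+o(1).
\]
For large $n$, the factor multiplying $\Pp(\sigma Z>t)$ equals $D_n(t)$ for almost every $t<M$, and both lie in $[0,Kt^\gamma]$ for $t\ge M$. The upper limit in \eqref{eq:inner} is therefore at most $K\int_M^\infty\Pp(\sigma Z>t)t^\gamma\rd t$, which tends to zero.
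\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We first show that \eqref{eq:growth} implies
\begin{equation}\label{eq:bJ}
n^\beta b_n=J_n+o(1).
\end{equation}
By (C$_3$), $\sqrt n\,\delta_n$ is bounded. Take $M$ larger than its supremum, apply \eqref{eq:outer} with $h=M/\sqrt n$, and multiply by $n^\beta$. The first term is then at most $C/M$, with $C$ independent of $M$. The third tends to zero by (C$_4$).

For the second term, suppose first that $\gamma\le1$. Then $t^{\gamma-1}\le n^{(1-\gamma)/2}$ for $t\ge n^{-1/2}$, and so
\[
n^\beta\int_{n^{-1/2}}^1\alpha(\kappa nt)\,t^{\gamma-1}\rd t\le\frac1\kappa\int_{\kappa\sqrt n}^\infty\alpha(s)\rd s\to0 .
\]
If $\gamma>1$, then (C$_4$) and $H(a)\ge aH(1)$ give $\alpha(s)=o(s^{-\beta})$. The same expression is then at most $o(1)\int_0^1t^{(\gamma-3)/2}\rd t=o(1)$. In both cases
\begin{equation}\label{eq:outersmall}
\limsup_{n\to\infty}n^\beta\int_{\{d\ge M/\sqrt n\}}\varphi_n\rd x\le C/M .
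\end{equation}
Lemma~\ref{lem:rep} and \eqref{eq:inner} now give \eqref{eq:bJ} on letting $M\to\infty$. In view of \eqref{eq:Jlim}, we have proved that \eqref{eq:sym} implies \eqref{eq:law}.

Conversely, let $\sigma>0$ and suppose that $n^\beta b_n\to b_*=c\,g_\gamma\sigma^{1+\gamma}$. By \eqref{eq:local} with $M=1$ and by \eqref{eq:leb},
\[
b_n\ge\tfrac12\psi(1)\,n^{-1/2}D(n^{-1/2})
\]
for large $n$. Since $\psi(1)>0$ and $D$ is monotone, \eqref{eq:growth} holds for some $K$. Hence \eqref{eq:bJ} gives $J_n\to b_*$. The function
\[
y^{-\beta}J_y=\int_0^\infty\Pp(\sigma Z>\sqrt y\,h)\,D(h\wedge h_0)\rd h
\]
is nonincreasing in $y$, so $J_y\to b_*$ also along real $y$. A change of variables now shows that, for each $\lambda>0$,
\begin{equation}\label{eq:scale}
\int_0^\infty\Pp(\sigma Z>\lambda t)D_y(t)\rd t=\frac{J_{\lambda^2y}}{\lambda^{1+\gamma}}
\longrightarrow\frac{b_*}{\lambda^{1+\gamma}}=\int_0^\infty\Pp(\sigma Z>\lambda t)\,2ct^\gamma\rd t .
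\end{equation}
By Helly's theorem, every sequence $y\to\infty$ has a subsequence along which $D_y$ converges pointwise on $(0,\infty)$ to a nondecreasing function $D_\infty$ with $D_\infty(t)\le Kt^\gamma$. Put $A(z)=\int_0^z(D_\infty(t)-2ct^\gamma)\rd t$. Dominated convergence in \eqref{eq:scale} and Fubini's theorem yield
\[
\int_0^\infty A(z)\exp\Big(-\frac{\lambda^2z^2}{2\sigma^2}\Big)\rd z=0\qquad\text{for all }\lambda>0 .
\]
Uniqueness of the Laplace transform, in the variable $z^2$, gives $A\equiv0$. So $D_\infty(t)=2ct^\gamma$ for almost every $t>0$, and by monotonicity for every $t>0$. Taking $t=1$, we conclude that $y^{\gamma/2}D(y^{-1/2})\to2c$, which is \eqref{eq:sym}.
\end{proof}

The lower bounds in Theorems~\ref{thm:sharp} and \ref{thm:bounds} come from one construction, a variant of the infinite-server queue. A new loss arrives at every time and has a random lifetime, and we observe the oldest loss still alive.

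\begin{lemma}\label{lem:constr}
For every rate $a$, the class $\mathcal P(F,a)$ contains two sequences with the following properties.
\begin{enumerate}
\item[\rm(A)] For the first, $b_n\ge c_0\E[S_nD(c_0S_n)]$, where $c_0\in(0,h_0]$ depends only on $p$, and the random variables $S_n\in(0,1]$ satisfy $n\E S_n^2\ge\frac18(1+\sum_{k\le n}a_k)$. If $\sum_ka_k=\infty$, then $nS_n^2\to\infty$ almost surely.
\item[\rm(B)] For the second, for all $n\ge1$ and $0\le h\le h_0$,
\[
\int_{\{d\ge h\}}\varphi_n\rd x\ge\frac{h_0}4\big\{H(a_{2n})-2a_nD(h)\big\}.
\]
In particular, taking $h=0$ gives $b_n\ge h_0H(a_{2n})/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pp(L=\ell)=(a_{\ell-1}-a_\ell)/\ell$ for integers $\ell\ge2$, and put the remaining mass at $1$. Then
\begin{equation}\label{eq:L}
\E\big[L\one_{\{L>k\}}\big]=a_k,\qquad k\ge1 .
\end{equation}
Let $(L_s,Y_s)_{s\in\mathbb Z}$ be iid pairs with $L_s$ distributed as $L$; the law of $Y_s$ given $L_s$ is chosen below. Define
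\[
\tau(t)=\min\{s\le t:\ s+L_s>t\},\qquad X_t=Y_{\tau(t)} .
\]
The set contains $t$, and it is almost surely finite because $\E L<\infty$. The sequence $(X_t)$ is strictly stationary, and $\tau$ is nondecreasing.

The variables $X_t$, $t\le0$, depend only on the pairs with $s\le0$. On the event $\{\tau(k)\ge1\}$, the variables $X_t$, $t\ge k$, do not change if the minimum is restricted to $s\ge1$. So every event in $\sigma(X_t,\,t\ge k)$ agrees, outside $\{\tau(k)\le0\}$, with an event independent of $\sigma(X_t,\,t\le0)$. Consequently,
\[
\alpha_k\le\Pp(\tau(k)\le0)\le\sum_{j\ge k}\Pp(L>j)=\E(L-k)_+\le a_k .
\]

For $0\le j<\ell$, the event $\{\tau(0)=-j,\ L_{-j}=\ell\}$ has probability $\Pp(L=\ell)\prod_{i>j}\Pp(L\le i)$. The product is at least $1-\E(L-1)\ge1/2$. On this event, $\tau(k)=\tau(0)$ holds exactly when $j<\ell-k$. Summing over $j$ gives, for $k\ge0$,
\begin{equation}\label{eq:same}
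\tfrac12(\ell-k)_+\Pp(L=\ell)\le\Pp\big(\tau(k)=\tau(0),\ L_{\tau(0)}=\ell\big)\le(\ell-k)_+\Pp(L=\ell).
\end{equation}

\emph{Sequence} (A). Let $Y_s$ have law $F$ and be independent of $L_s$, so that $X_t$ has law $F$. Let $W_s$ be the fraction of $t\in\{1,\dots,n\}$ with $\tau(t)=s$, and put $S_n^2=\sum_sW_s^2$. Write $\E'$ for expectation given all the lifetimes. Under $\E'$,
\[
\Delta_n(x)=\pm\sum_sW_s\big(\one_{\{Y_s\le x\}}-F(x)\big)
\]
is a sum of independent centered terms. If $d(x)\le h_0$, then $\E'\Delta_n(x)^2\ge h_0S_n^2/2$ and $\E'\Delta_n(x)^4\le3S_n^4$. By H\"older's inequality,
\[
\E'\Delta_n(x)_+=\tfrac12\E'|\Delta_n(x)|\ge\frac{(\E'\Delta_n(x)^2)^{3/2}}{2(\E'\Delta_n(x)^4)^{1/2}}\ge2c_0S_n,
\qquad c_0=\frac{(h_0/2)^{3/2}}{4\sqrt3}.
\]
Thus $\E'(\Delta_n(x)-d(x))_+\ge c_0S_n$ whenever $d(x)\le c_0S_n$. Integrating over $x$, using \eqref{eq:leb}, and taking expectations proves the bound on $b_n$.

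Next,
\[
nS_n^2=1+\frac2n\sum_{k=1}^{n-1}\sum_{t=1}^{n-k}\one_{\{\tau(t+k)=\tau(t)\}} .
\]
Summing \eqref{eq:same} over $\ell\ge2k$ and using \eqref{eq:L} gives $\Pp(\tau(k)=\tau(0))\ge a_{2k-1}/4$. Therefore
\[
n\E S_n^2\ge1+\frac14\sum_{k\le n/2}a_{2k-1}\ge\frac18\Big(1+\sum_{k\le n}a_k\Big).
\]
For each $k$, the indicators above form a stationary ergodic sequence in $t$, being shifts of a function of an iid sequence. The ergodic theorem gives $\liminf nS_n^2\ge\frac12\sum_{k\ge1}a_{2k-1}$ almost surely. This sum is infinite when $\sum_ka_k=\infty$.

\emph{Sequence} (B). Here the largest losses receive the longest lifetimes. Put $w_\ell=\Pp(L_{\tau(0)}=\ell)$ and $\Omega_\ell=\sum_{i\ge\ell}w_i$. By \eqref{eq:same} with $k=0$ and by \eqref{eq:L},
\begin{equation}\label{eq:Omega}
a_{2n}/2\le a_{2n-1}/2\le\Omega_{2n}\le a_{2n-1}\le a_n .
\end{equation}
Take $X$ with law $F$, together with a uniform variable $U$ such that $|X-\xi_p|=G^{-1}(1-U)$ almost surely. For $w_\ell>0$, let $F_\ell$ be the law of $X$ given $\Omega_{\ell+1}<U\le\Omega_\ell$, and let $Y_s$ have law $F_\ell$ given $L_s=\ell$. Then $X_t$ has law $\sum_\ell w_\ell F_\ell=F$, and
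\[
\sum_{\ell\ge2n}w_\ell\int|y-\xi_p|\rd F_\ell(y)=H(\Omega_{2n}).
\]
For $\ell\ge2n$, the event $\{\tau(n)=\tau(1),\ L_{\tau(1)}=\ell\}$ has probability at least $w_\ell/4$ by \eqref{eq:same}. Given this event, $X_1=\dots=X_n$, and the common value $y$ has law $F_\ell$. The random variable whose mean defines $\varphi_n(x)$ then equals $p$ or $q$ for all $x$ strictly between $y$ and $\xi_p$. Removing the set $\{d<h\}$ shortens this interval by at most $D(h)$. Since $p\wedge q=2h_0$,
\[
\int_{\{d\ge h\}}\varphi_n\rd x\ge\frac{h_0}2\sum_{\ell\ge2n}w_\ell\int\big(|y-\xi_p|-D(h)\big)_+\rd F_\ell(y)
\ge\frac{h_0}2\big\{H(\Omega_{2n})-\Omega_{2n}D(h)\big\}.
\]
Now use \eqref{eq:Omega} and $H(a/2)\ge H(a)/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
Statement (ii) implies (i) by Theorem~\ref{thm:main}. Suppose that (ii) fails. Because $0<c<\infty$, there is $K$ with $h^\gamma/K\le D(h)\le Kh^\gamma$ on $(0,h_0]$.

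If $\sum_ka_k=\infty$, sequence (A) of Lemma~\ref{lem:constr} satisfies
\[
n^\beta b_n\ge K^{-1}c_0^{1+\gamma}\,\E\big[(nS_n^2)^\beta\big]\to\infty
\]
by Fatou's lemma, and (i) fails.

It remains to treat the case in which $\sum_ka_k<\infty$ and $\limsup n^\beta H(a_n)>0$. All $a_k$ are then positive. If $\E|X|=\infty$, sequence (B) has $b_n=\infty$ for every $n$. So assume $\E|X|<\infty$, in which case $H(a_n)\to0$. By monotonicity, there is $\eta>0$ such that $n^\beta H(a_{2n})\ge\eta$ for infinitely many $n$. Among these choose $n_1<n_2<\cdots$ growing so fast that
\begin{equation}\label{eq:sparse}
a_{2n_{j+1}}+H(a_{2n_{j+1}})\le N_j^{-\beta-1},\qquad N_j=n_j^3 .
\end{equation}
Define $a'_k=a_{2n_j}$, where $j$ is the least index with $k\le2n_j$. Then $a'$ is a rate and $a'\le a$. Consider sequence (B) for the rate $a'$. It belongs to $\mathcal P(F,a)$ and satisfies (C$_3$), so \eqref{eq:Jlim} and \eqref{eq:inner} apply to it.

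Summability and monotonicity give $na_n\to0$. Hence $n^\beta a_nD(M/\sqrt n)\le KM^\gamma n^{1/2}a_n\to0$ for every fixed $M$. Lemma~\ref{lem:constr}(B) therefore shows that the lower limit of $n^\beta\int_{\{d\ge M/\sqrt n\}}\varphi_n\rd x$ along $n=n_j$ is at least $h_0\eta/4$, whatever $M$ is. Adding the integral over $\{d<M/\sqrt n\}$ and letting $M\to\infty$, we get
\[
\liminf_{j\to\infty}n_j^\beta b_{n_j}\ge b_*+h_0\eta/4 .
\]

On the other hand, $\kappa N_j^{1/2}>2n_j$ for large $j$, so $\alpha(\kappa N_jt)\le a_{2n_{j+1}}$ for all $t\ge N_j^{-1/2}$. By \eqref{eq:sparse}, the last two terms in \eqref{eq:outer}, taken with $n=N_j$ and $h=M/\sqrt{N_j}$, are $O(N_j^{-\beta-1/2})$. Thus \eqref{eq:outersmall} holds along $n=N_j$, and so $N_j^\beta b_{N_j}\to b_*$. It follows that $n^\beta b_n$ has no limit, and (i) fails.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:higher}]
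Let $n$ be so large that $1\le k_n\le n-2$. In terms of the order statistics $X_{1:n}\le\dots\le X_{n:n}$,
\[
q(\widehat T_{n,p}-\xi_p)=\frac{1-\theta_n}n\sum_{i>k_n}(X_{i:n}-\xi_p)+\frac{\theta_n}n\sum_{i>k_n+1}(X_{i:n}-\xi_p).
\]
The $i$-th of $n$ uniform order statistics has density $n\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}$. Summing over $i>k$ and dividing by $n$ gives $\Pp(\mathrm{Bin}(n-1,u)\ge k)$, which is the distribution function of the law $\mathrm{Beta}(k,n-k)$. Let $N$ equal $k_n$ or $k_n+1$ with probabilities $1-\theta_n$ and $\theta_n$, and let $V$ have law $\mathrm{Beta}(N,n-N)$ given $N$. Then
\[
q(\E\widehat T_{n,p}-\xi_p)=\int_0^1(Q(u)-\xi_p)\,\Pp(V\le u)\rd u .
\]
Subtract this from $q(T_p-\xi_p)$ and apply Tonelli's theorem on each side of $p$. The result is the exact formula
\begin{equation}\label{eq:beta}
b_n=\E\Psi(V),\qquad\Psi(v)=\int_p^v(Q(u)-\xi_p)\rd u .
\end{equation}
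Since $\E(V^i\mid N)=(N)_i/(n)_i$, we have $\E(V-p)^j=\mu_{j,n}$.

Put $R(v)=\Psi(v)-\sum_{j=1}^{2m-1}Q_j(v-p)^{j+1}/(j+1)!$, so that $R(v)=o(|v-p|^{2m})$ as $v\to p$. By (C$_1$), $\Psi$ is bounded on $[p,1]$. By (C$_2$), $|Q(u)|\le Cu^{-s}$ on $(0,p]$, where $s=\lceil1/\varepsilon\rceil$. Hence for every $\eta>0$ there is $C_\eta$ with
\[
|R(v)|\le\eta|v-p|^{2m}+C_\eta|v-p|^{2m+1}v^{-s},\qquad0<v<1 .
\]
Hoeffding's inequality for the binomial probabilities above gives $\E|V-p|^j=O(n^{-j/2})$ for every $j$. Also, $\E(V^{-2s}\mid N)=\prod_{i=1}^{2s}(n-i)/(N-i)$ is bounded for large $n$. By the Cauchy--Schwarz inequality, $\E|R(V)|\le C\eta n^{-m}+O(n^{-m-1/2})$, with $C$ independent of $\eta$. Together with \eqref{eq:beta}, this proves the first equality in \eqref{eq:all}.

Substituting $k_n=np-\theta_n$ in \eqref{eq:mu} expresses $\mu_{j,n}$ as a polynomial in $\theta_n$ and $1/n$, divided by $\prod_{i<j}(1+i/n)$. For $j\ge1$ it vanishes at $1/n=0$. Expanding in powers of $1/n$ gives the second equality in \eqref{eq:all}.

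Finally, given $N/n=x$, the variable $V$ has mean $x$, and its central moments of orders two, three and four are
\[
\frac{x(1-x)}{n+1},\qquad\frac{2x(1-x)(1-2x)}{(n+1)(n+2)},\qquad\frac{3x^2(1-x)^2}{n^2}+O(n^{-3}).
\]
The variable $N/n$ has mean $p$ and variance $\omega_n/n^2$, and it lies within $1/n$ of $p$. Therefore
\[
\mu_{2,n}=\frac{pq+\omega_n/n}{n+1},\qquad
\mu_{3,n}=\frac{2pq(q-p)}{n^2}+O(n^{-3}),\qquad
\mu_{4,n}=\frac{3p^2q^2}{n^2}+O(n^{-3}).
\]
Inserting these in \eqref{eq:all} with $m=2$ gives \eqref{eq:second}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:bounds}]
There is $K$ with $h/K\le D(h)\le Kh$ on $(0,h_0]$. For the upper bound, take any sequence in $\mathcal P(F,a)$ and put $h=\delta_n\wedge h_0$. Since $\varphi_n(x)\le\E|\Delta_n(x)|\le\delta_n$, the set $\{d<h\}$ contributes at most $K\delta_n^2$ to $b_n$. On its complement we use Lemma~\ref{lem:outer} with $\gamma=1$. There $\delta_n^3/h\le2\delta_n^2/h_0$, and
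\[
\int_0^1\alpha(\kappa nt)\rd t\le\frac1{\kappa n}\sum_{k\le n}\alpha_k\le\frac{\delta_n^2}\kappa .
\]
Hence $b_n\le C\{\delta_n^2+H(\alpha(\kappa n))\}$ for $n\ge n_0$, and the upper bound follows from $\alpha_k\le a_k$.

For the lower bound, sequences (A) and (B) of Lemma~\ref{lem:constr} satisfy, respectively,
\[
b_n\ge\frac{c_0^2}K\,\E S_n^2\ge\frac{c_0^2}{8Kn}\Big(1+\sum_{k\le n}a_k\Big)
\qquad\text{and}\qquad b_n\ge\frac{h_0}4H(a_{2n}).
\]
The supremum of $b_n$ over $\mathcal P(F,a)$ is at least the average of these two bounds.
\end{proof}

\end{document}
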